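# The Complexity of Nearly Consistent Paths in Commonly Ordered Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistent path problem asks for one path in each of $K$ binary decision diagrams, such that the paths agree on all $n$ variables and have maximum total weight. We study the version in which each path may disagree with a common solution on $\varepsilon n$ variables, while the total weight must still reach the exact optimum. Let $N$ be the input size and $D=\log n/\log\log N$. For any number of diagrams with a common variable order and arbitrary integer weights, we give a deterministic algorithm with running time $2^{O(n/2^{c\varepsilon D})}N^{O(1)}$, where $c>0$ is absolute. For fixed $\varepsilon$, this is $2^{o(n)}$ whenever $\log N=n^{o(1)}$. Assuming the Exponential Time Hypothesis, for fixed $\varepsilon<1/4$ we prove a lower bound of the same form for regularly growing size bounds with $(\log n)^{10}\le\log N\le\sqrt n$. For inputs of polynomial size our bounds leave a gap. The common order cannot be dropped: under the same hypothesis and for small $\varepsilon$, two diagrams of width two with different orders require time $2^{n/(\log n)^{O(1)}}$.

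**Keywords.** Decision diagrams; consistent paths; subexponential algorithms; concentration of measure; error-correcting codes

## 1 Introduction

This paper concerns optimization over a collection of *binary decision diagrams* (BDDs). Bergman and Ciré (2016, 2018) proposed such collections as models for problems that have no single BDD of manageable size. Lozano et al. (2018) named the resulting task the *consistent path problem* (CPP) and analyzed its complexity.

Their analysis turns on whether the BDDs are *order associated* (OA), meaning that they respect one variable order. The CPP is NP-hard for two BDDs that are not OA, and also for an unbounded number of BDDs that are. For $K$ OA diagrams of width $W$, both their algorithm and their convex hull description use the intersection BDD, whose width can reach $W^K$. They therefore compute with small subcollections, which gives no guarantee for the whole collection. Is a common order of any use once $K$ is large?

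For exact solutions the answer is largely negative. A 3SAT formula becomes an OA collection with one BDD per clause, so time $2^{\Omega(n)}$ is needed under the Exponential Time Hypothesis (ETH). Conditional lower bounds for intersecting automata point the same way (de Oliveira Oliveira and Wehar 2020).

We show that the answer changes when a small fraction of disagreement is allowed, and we measure by how much. In the *$\varepsilon$-CPP*, each path may differ from a common solution in at most $\varepsilon n$ variables, and the total weight must be at least the optimal value of the exact CPP. Counting the variables that must change is a standard violation measure for soft constraints (van Hoeve et al. 2006). For fixed $\varepsilon<1/2$, enumerating a covering code solves the $\varepsilon$-CPP but still takes time $2^{\Theta(n)}$.

Our algorithm cuts the variables into blocks and keeps few representative assignments for each block. The main work is to bound their number. When many short blocks are merged, their descriptions are either dependent or nearly independent. Dependence makes the joint description shorter. Near-independence lets concentration of measure erase much of the detail, at some cost in accuracy. A potential function that tracks all accuracies at once shows that a constant factor is saved at each of $\Theta(D)$ scales. We then construct a code showing that no more than a constant factor per scale can be saved.

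The closest earlier algorithms treat special cases or a single diagram. Li et al. (2002) give approximation schemes for closest string and closest substring, where each constraint has an explicit list of solutions. Newman (2002) tests whether a string is close to one BDD of width $W$ with $(2^W/\varepsilon)^{O(W)}$ queries, and Bollig (2005) shows that a constant number of queries does not suffice for BDDs of almost linear size. Multiscale methods approximate shortest paths in the alignment grid of two strings (Andoni et al. 2010, Mao and Rubinstein 2026, OpenAI 2026). To our knowledge, no $2^{o(n)}$ bound was known for an unbounded number of general OA diagrams, even of polynomial size.

Two of our tools are borrowed. Lemma 4 is a variational form of the decrement argument of Austin (2018, Section 6.1; see also Austin 2020). Lemma 2 is the sum-check structure of tensor codes (Lund et al. 1992, Meir 2013). The code of Lemma 3 protects symbols unequally, in the spirit of priority encoding (Albanese et al. 1996) and multiplicity codes (Kopparty et al. 2014). Gupta et al. (2024) study a different, randomized notion of one-pass decoding.

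With $N$ the input size and $D=\log n/\log\log N$, our contributions are:

1. A deterministic algorithm for the $\varepsilon$-CPP on OA collections with running time $2^{O(n/2^{c\varepsilon D})}N^{O(1)}$ (Theorem 3). For fixed $\varepsilon$ and polynomial $N$, this is $2^{n^{1-\Omega(1/\log\log n)}}$.
2. Under ETH and for fixed $\varepsilon<1/4$, a lower bound of $2^{n/2^{CD}}$ for regularly growing size bounds between $2^{(\log n)^{10}}$ and $2^{\sqrt n}$ (Theorem 1). In particular, time $2^{o(n)}$ is attainable when $\log N=n^{o(1)}$ and is not when $\log N$ may be a fixed power of $n$.
3. Under ETH and for small $\varepsilon$, a lower bound of $2^{n/(\log n)^{O(1)}}$ for two BDDs that are not OA (Theorem 2). The two NP-hard cases of Lozano et al. (2018) thus have different complexity once disagreement is tolerated.

Section 2 fixes definitions. Section 3 proves the lower bounds, and Section 4 develops the algorithm. Section 5 lists what remains open.

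## 2 Preliminaries and Definitions

Table 1 collects the main notation. We write $\log$ for the binary logarithm.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n$, $K$ | Numbers of variables and of BDDs |
| $N$ | Encoding length of the instance, taken to be at least $\max\{n,4\}$ |
| $D$ | $\log n/\log\log N$ |
| $w(p)$ | Weight of path $p$ |
| $\operatorname{dis}(p,x)$ | Number of arcs of $p$ that disagree with $x$ |

### 2.1 Binary Decision Diagrams

A BDD is a layered acyclic digraph with one root and one terminal; we omit false terminals. Each layer other than the last is associated with a distinct variable. Every node has at most one *zero-arc* and at most one *one-arc* to the next layer, and arcs have integer weights. The *width* is the largest number of nodes in a layer. Unless endpoints are specified, a *path* runs from the root to the terminal.

An arc *disagrees* with $x\in\{0,1\}^n$ if its label differs from the value that $x$ gives to the variable of its layer. A BDD *accepts* $x$ if it has a path $p$ with $\operatorname{dis}(p,x)=0$.

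A collection is OA if the variables can be indexed so that every BDD meets its own variables in increasing order. We may then assume that every BDD has a layer for each of $x_1,\dots,x_n$. Indeed, missing layers can be inserted with pairs of parallel arcs of weight zero. This enlarges the input only polynomially, and deleting these arcs from a path adds no disagreement.

### 2.2 Nearly Consistent Paths

Paths $p_1,\dots,p_K$, one from each BDD, are *$\varepsilon$-consistent* if some $x\in\{0,1\}^n$ satisfies $\operatorname{dis}(p_k,x)\le\varepsilon n$ for all $k$. They are *consistent* if this holds with $\varepsilon=0$. The CPP maximizes $\sum_k w(p_k)$ over consistent paths.

The $\varepsilon$-CPP is the following task. Given an instance that has consistent paths, return $\varepsilon$-consistent paths, together with $x$, whose total weight is at least the optimal value of the CPP. An algorithm for this task can be stopped at its time bound and its output checked. It therefore distinguishes instances with consistent paths from instances with no $\varepsilon$-consistent paths.

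The tolerance is relative to $n$, so it is informative only for BDDs that involve more than $\varepsilon n$ variables. If every BDD involves at least $n/\Delta$ variables, solving the $(\varepsilon/\Delta)$-CPP gives tolerance $\varepsilon$ relative to each BDD's own length.

ETH states that for some $s_0>0$, no deterministic algorithm decides 3SAT on $v$ variables in time $O(2^{s_0v})$ (Impagliazzo and Paturi 2001).

### 2.3 Information Measures

Entropy $\mathrm H$ and mutual information $\mathrm I$ use natural logarithms. For $Y=(Y_1,\dots,Y_m)$, let $Y_{-i}$ omit coordinate $i$. The *dual total correlation* (Han 1978) is

$$\operatorname{DTC}(Y)=\mathrm H(Y)-\sum_{i=1}^m\mathrm H(Y_i\mid Y_{-i}).$$

It is nonnegative by the chain rule. For a positive random variable $g$, let $\operatorname{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg$.

## 3 Complexity Results

We begin with the lower bound for OA collections. Call an integer function $\Lambda$ *admissible* if it is computable in time polynomial in $n$ and, for all large $n$,

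$$(\log n)^{10}\le\Lambda(n)\le\sqrt n\qquad\text{and}\qquad\Lambda(n+1)\le\Lambda(n)^2 .$$

Put $D_\Lambda=\log n/\log\Lambda(n)$.

**Theorem 1.** *Assume ETH and fix $\varepsilon<1/4$. There is a constant $C$ such that, for every admissible $\Lambda$, no algorithm solves the $\varepsilon$-CPP on OA instances with $\log N\le\Lambda(n)$ in time $2^{n/2^{CD_\Lambda}}N^{O(1)}$. This holds even if all weights are zero.*

The proof requires codes whose symbols can be checked in one pass. Fix $\gamma>0$ with $1/2-3\gamma>2\varepsilon$. Constants in this section may depend on $\gamma$.

Let $\mathbb F$ be the field with $2^b$ elements, and let $E:\mathbb F^m\to\{0,1\}^n$ be a code. A *checker* for coordinate $\kappa$ is a deterministic procedure that reads a word from left to right and either rejects or outputs an element of $\mathbb F$. On input $E(a)$ it must output $a_\kappa$. It has *memory* $S$ if it can be in at most $2^S$ nonrejecting states at each position. It has *separation* $\sigma$ if any two words on which it outputs different field elements differ in at least $\sigma n$ positions. The transition tables of all checkers below can be computed in time $2^{O(S)}n^{O(1)}$.

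**Lemma 1.** *Suppose every coordinate of $E$ has a checker with memory $S$ and separation greater than $2\varepsilon$. Then a 3SAT formula on at most $mb$ variables can be converted, in time $2^{O(S)}n^{O(1)}$, to an OA instance with zero weights and $\log N=O(S+\log n)$. The instance has consistent paths if the formula is satisfiable, and no $\varepsilon$-consistent paths otherwise.*

*Proof.* Identify the variables with bits of the message. For each clause, run in parallel the checkers of the at most three coordinates containing its variables. Accept if none rejects and the output bits satisfy the clause. The state graph of this procedure is a BDD of width at most $2^{3S}$ in the order $x_1,\dots,x_n$. Since $mb\le n$, there are $O(n^3)$ distinct clauses.

If $a$ satisfies the formula, every BDD accepts $E(a)$. Conversely, suppose that each BDD accepts a word within distance $\varepsilon n$ of some $x$. Any two of these words are within distance $2\varepsilon n$. A checker shared by two clauses therefore has the same output on both words. The outputs define one assignment, which satisfies every clause. □

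**Lemma 2.** *Let $2\le r\le t\le2^b$ and $h\ge0$. There is a code $\mathbb F^{r^h}\to\{0,1\}^{t^h\beta}$, with $\beta=O(b)$, whose checkers have memory $hrb+\beta$ and separation $(1/2-\gamma)(1-(r-1)/t)^h$.*

*Proof.* For $h=0$, the greedy Gilbert–Varshamov construction gives $2^b$ binary words of length $\beta=O(b)$ and relative distance at least $1/2-\gamma$. The checker stores its input and rejects unless it is one of these words.

For $h\ge1$, split the message into batches of $r$ symbols. Regard each batch as the coefficients of a polynomial, and evaluate it at $t$ fixed points. The evaluations at the $i$th point form the message of the $i$th *child*. Encode the children recursively and concatenate the results.

The checker for $\kappa$ runs, on each child, the checker for the batch containing $\kappa$. It stores the first $r$ outputs and verifies that all $t$ outputs lie on a polynomial of degree less than $r$. It then outputs the appropriate coefficient. Different outputs come from different polynomials, which differ on at least $t-r+1$ children. Induction gives both bounds. □

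To keep the separation near $1/2$, Lemma 2 needs $r/t=O(1/h)$. Its rate is then $h^{-\Omega(h)}$, which is too small for Theorem 1. The next code has rate $2^{-O(h)}$. It encodes each symbol at several rates simultaneously, and gives the more redundant copies less protection further down.

**Lemma 3.** *There is a constant $C_1\ge2$ with the following property. For $h\ge1$ and $t=2^b\ge C_1h^2$, there is a code with $(t/4)^h$ message symbols and length at most $C_1^ht^hb$ whose checkers have memory $O(h^3tb)$ and separation $1/2-2\gamma$.*

*Proof.* Put

$$J=\lceil2h/\gamma\rceil,\qquad L=\lceil\log(J+1)\rceil,\qquad r=\lceil(J+1)/\gamma\rceil,\qquad m=(t/4)^h.$$

For large $C_1$ we have $b\ge2L+2$ and $t\ge r^2$. Let $s(i,j)=2^{(b-2)i-2j}$.

*Registers.* Consider the $t$-ary tree of height $h$, with the children of each node indexed by $\mathbb F$. A node at depth $i$ holds field elements in *registers* $(j,l,G)$. Here $j\le J$ is the *tier*, $l\le L$, and $G$ is a dyadic subinterval of $\{1,\dots,m\}$ of size $2^ls(i,j)$. The root holds message symbol $\kappa$ in register $(0,0,\{\kappa\})$.

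Suppose tier $j$ occurs at depth $i<h$. For every $0\le l\le\min\{L,J-j\}$ and every dyadic interval $G$ of size

$$2^ls(i+1,j+l)=2^{b-2-l}s(i,j),$$

depth $i+1$ has a register $(j+l,l,G)$. These sizes are at most $m$. They are also at least one, because $s(i+1,j+l)\ge s(i,j)$.

The *batch* of this register consists of the depth-$i$ registers of tier $j$ whose intervals meet $G$. Since $b-2-l\ge L$, those intervals are contained in $G$. The batch therefore has at most

$$\sum_{l'=0}^{L}2^{b-2-l-l'}<2^{-l-1}t \tag{1}$$

members. Regard their values as the coefficients of a polynomial. Child $y\in\mathbb F$ receives the value of this polynomial at $y$.

*Leaves.* A leaf has at most $\sum_{j\le J}\sum_{l\le L}4^j2^{-l}<4^{J+1}$ registers. Encode them, padded with zeros, by Lemma 2 with parameters $r$, $r^2$, and the least height $h'$ for which $r^{h'}\ge4^{J+1}$. Then $h'\le J+1$, so the separation is at least $(1/2-\gamma)(1-\gamma)$. The length is at most $(4^{J+1}r)^2\beta=2^{O(h)}b$. The codeword is the concatenation of the $t^h$ leaf encodings.

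*Checker.* Fix $\kappa$, and call a register *relevant* if its interval contains $\kappa$. Each node has at most $(J+1)(L+1)=O(h^2)$ relevant registers. At a leaf, run their checkers in parallel.

At an inner node, store the relevant values of all $t$ children. For each relevant child register $(j+l,l,G)$, verify that its $t$ values come from a polynomial of degree less than the batch size. The coefficients assign values to the batch, which includes every relevant register of tier $j$ at the current node. Verify that different choices of $l$ assign the same values to these registers. The choice $l=0$ is always available, so every relevant register receives a value.

The output is the value of $(0,0,\{\kappa\})$ at the root. Only the nodes on one root-to-leaf path are active at a time, so the memory is $O(h^3tb)$.

*Separation.* Take two words with different outputs. At each node, let $\xi$ be the least tier in which some relevant register receives different values under the two words. Let $\xi=J+1$ if there is none. At the root, $\xi=0$.

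Consider a node with $\xi=j\le J$, and let $\xi'$ be the value at a uniformly random child. For every $l\le\min\{L,J-j\}$, the two polynomials of the relevant register $(j+l,l,G)$ differ. By (1), $\Pr[\xi'>j+l]\le2^{-l-1}$. Consequently

$$\mathbb E[\xi'-\xi]\le\sum_{l=0}^{J-j}\Pr[\xi'>j+l]\le\sum_{l=0}^L2^{-l-1}+(J+1)2^{-L-1}\le2 .$$

The same bound is trivial when $\xi=J+1$. A uniformly random leaf thus has $\mathbb E\xi\le2h$. By Markov's inequality it has $\xi=J+1$ with probability at most $\gamma$. Every other leaf has a checker with different outputs on the two words. The separation is at least $(1/2-\gamma)(1-\gamma)^2\ge1/2-2\gamma$. □

*Proof of Theorem 1.* Let $n$ be large and put $h=\lceil2D_\Lambda\rceil$. Since $D_\Lambda\ge2$, we have $h\le3D_\Lambda$, and also $h=o(\log n)$. Let $b$ be the largest integer with $C_1^h2^{bh}b\le\gamma n$, and let $t=2^b$. Then $t\le n^{1/h}\le\Lambda^{1/2}$. Maximality of $b$ gives

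$$t^hb>\frac{\gamma n}{2(2C_1)^h}. \tag{2}$$

Hence $t=\Omega(\Lambda^{1/3}/\log n)$, which exceeds $C_1h^2$. Lemma 3 applies, and its memory is $O(\Lambda^{1/2}\log^4n)=o(\Lambda)$.

The resulting code has length at most $\gamma n$. Repeat the codeword as often as it fits into $n$ positions and fill the remainder with zeros. The new checker requires the same output on all copies and ignores the remainder. Its separation is at least $1/2-3\gamma>2\varepsilon$. By (2), the number of message bits is

$$v(n)=(t/4)^hb\ \ge\ n/2^{C_2D_\Lambda}, \tag{3}$$

where $C_2$ depends only on $\gamma$.

Given a formula on $v$ variables, choose the least $n$ above a fixed threshold for which $v(n)\ge v$. By (3), $n\le v^{1+o(1)}$. Lemma 1 produces an instance with $\log N\le\Lambda(n)\le\sqrt n=o(v)$.

For large $v$, minimality gives $v(n-1)<v$. Admissibility gives $D_\Lambda(n-1)\le2D_\Lambda(n)$. Thus (3) yields $n/2^{2C_2D_\Lambda}<2v$. If $C$ is large enough, then $n/2^{CD_\Lambda}\le s_0v/2$. The supposed algorithm would decide the formula in time $2^{s_0v/2+o(v)}$, contradicting ETH. □

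For inputs of polynomial size, the simpler code gives a weaker bound.

**Proposition 1.** *Assume ETH and fix $\varepsilon<1/4$. For some $c>0$, no algorithm solves the $\varepsilon$-CPP on OA instances with $N\le n^{1/c}$ in time $2^{n^{c/\log\log n}}$.*

*Proof.* For a formula on $v$ variables, apply Lemma 2 with $r=2$, $h=\lceil\log v\rceil$, and $t=2^b$ the least power of two that is at least $h/\gamma$. The separation exceeds $2\varepsilon$, and the memory is $O(hb)=O(\log n)$. Lemma 1 gives $N=n^{O(1)}$. Finally, $\log n=O(h\log h)$, so $v=n^{\Omega(1/\log\log n)}$. For small $c$ the formula would be decided in time $2^{o(v)}$. □

We next drop order association. The reduction is the one in Theorem 2 of Lozano et al. (2018), applied to a formula with a gap.

**Theorem 2.** *Assume ETH. There are constants $\varepsilon>0$ and $C$ such that no algorithm solves the $\varepsilon$-CPP in time $2^{n/(\log n)^C}$ on collections of two BDDs of width two.*

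*Proof.* We use two published results. Under ETH, 3SAT with $m$ clauses has no $2^{o(m)}$ algorithm (Impagliazzo et al. 2001). For some $\delta>0$, a formula with $m$ clauses can be transformed in polynomial time into a 3SAT formula with $m'\le m(\log m)^{O(1)}$ clauses, with the following guarantee. The new formula is satisfiable if the original is; otherwise every assignment violates at least $\delta m'$ clauses (Dinur 2007, building on Ben-Sasson and Sudan 2008).

Introduce a binary variable for each of the $n\le3m'$ occurrences of variables in the new formula. The first BDD reads the occurrences grouped by variable and accepts if all copies of each variable are equal. The second reads them grouped by clause and accepts if every clause is satisfied. Each needs to remember one bit.

A satisfying assignment gives consistent paths. Two $\varepsilon$-consistent paths differ on at most $2\varepsilon n\le6\varepsilon m'$ occurrences, so the assignment given by the first violates at most that many clauses. Choose $\varepsilon<\delta/6$, and choose $C$ so that $n/(\log n)^C=o(m)$. □

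## 4 A Subexponential Algorithm

For OA collections, the search over $\{0,1\}^n$ can be restricted to a much smaller set of candidates.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ and every OA collection, one can compute deterministically, in time $2^{O(n/2^{c\varepsilon D})}N^{O(1)}$, a set $\mathcal X\subseteq\{0,1\}^n$ with $\log|\mathcal X|=O(n/2^{c\varepsilon D})$ that satisfies:*

> *$(\ast)$ For every $x\in\{0,1\}^n$ there is $\hat x\in\mathcal X$ such that, whenever a BDD of the collection has a path $p$ with $\operatorname{dis}(p,x)=0$, it has a path $\hat p$ with $\operatorname{dis}(\hat p,\hat x)\le\varepsilon n$ and $w(\hat p)\ge w(p)$.*

*The $\varepsilon$-CPP can be solved within the same time bound.*

The proof occupies the rest of this section. Its implied constants are absolute.

### 4.1 Comparing Assignments to a Block

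Let $U\ge1$ bound the absolute values of the arc weights, and put

$$\mathcal L=\{2^i:\ -\lceil\log(2nU)\rceil\le i\le\lceil\log n\rceil\}.$$

A *block* $T$ is an interval of variable indices. Choose a BDD, a multiplier $\lambda\in\mathcal L$, and nodes $u,v$ in the layers that bound $T$, with $v$ reachable from $u$. These choices define a *test*

$$f(x)=\min_{p:\,u\to v}\{\operatorname{dis}(p,x)-\lambda w(p)\},\qquad x\in\{0,1\}^T .$$

Each block has at most $M=N^{O(1)}$ tests, where we take $M\ge2$. Each test is evaluated by a shortest-path computation. Define the pseudometric

$$\rho_T(x,x')=\frac1{|T|}\max_f|f(x)-f(x')|,$$

with value zero if there are no tests. Changing one bit changes a test by at most one, so $\rho_T\le1$.

Suppose $T$ is divided into $t$ consecutive blocks $T_1,\dots,T_t$ of equal length. A test on $T$ is a minimum, over the intermediate nodes, of sums of tests on the $T_i$. Hence

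$$\rho_T(x,x')\le\frac1t\sum_{i=1}^t\rho_{T_i}(x_{T_i},x'_{T_i}). \tag{4}$$

This is where the common order matters: the same division into blocks works for every BDD.

### 4.2 Bounding the Number of Representatives

The first step splits an arbitrary distribution into concentrated parts. As noted in Section 1, the idea is due to Austin (2018). We include a proof of the form that we need.

**Lemma 4.** *Let $Y=(Y_1,\dots,Y_m)$ take values in a finite product set. There is a jointly distributed finite-valued $Z$ with $\mathrm I(Y;Z)\le2\operatorname{DTC}(Y)$ and the following property. If $f$ changes by at most $\alpha$ when one coordinate changes, then conditionally on any value of $Z$,*

$$\ln\mathbb E\,e^{s(f(Y)-\mathbb Ef(Y))}\le m\alpha^2s^2/4\qquad\text{for all }s\in\mathbb R .$$

*Proof.* For a law $\nu$ on the product set, let $\psi(\nu)=\operatorname{DTC}(\nu)-\mathrm H(\nu)/2$. Among all representations of the law of $Y$ as a finite mixture $\sum_zp_z\nu_z$ with $p_z>0$, choose one that minimizes $\sum_zp_z\psi(\nu_z)$. A minimizer exists because the convex hull of the graph of the continuous function $\psi$ is compact. Let $Z$ be the index of the component. Comparison with the trivial mixture gives

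$$\sum_zp_z\operatorname{DTC}(\nu_z)+\tfrac12\mathrm I(Y;Z)\le\operatorname{DTC}(Y),$$

which proves the first claim.

Now work under one component $\nu_z$. For a positive function $g$ and small $\eta>0$, let $B$ be a bit with $\Pr[B=1\mid Y]=\eta g(Y)$. Splitting $\nu_z$ according to $B$ cannot decrease the objective. Since $\psi=\mathrm H(Y)/2-\sum_i\mathrm H(Y_i\mid Y_{-i})$, this says that

$$\mathrm I(Y;B)\le2\sum_i\mathrm I(Y_i;B\mid Y_{-i}).$$

We have $\mathrm I(Y;B)=\eta\operatorname{Ent}(g)+O(\eta^2)$, and likewise for the conditional terms. Letting $\eta\to0$ yields

$$\operatorname{Ent}(g)\le2\sum_i\mathbb E\operatorname{Ent}(g\mid Y_{-i}). \tag{5}$$

The rest is the usual Herbst argument (Boucheron et al. 2013, Chapter 6). For any law of $f$, put $\varphi(s)=\ln\mathbb Ee^{sf}$. Then

$$\frac{\operatorname{Ent}(e^{sf})}{\mathbb Ee^{sf}}=s\varphi'(s)-\varphi(s)=\int_0^su\,\varphi''(u)\,du .$$

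Given $Y_{-i}$, the function $f$ lies in an interval of length $\alpha$. Its conditional law therefore has $\varphi''\le\alpha^2/4$, and the ratio above is at most $\alpha^2s^2/8$.

Applying (5) to $g=e^{sf}$ now gives $s\varphi'(s)-\varphi(s)\le m\alpha^2s^2/4$ under $\nu_z$. Integrating the derivative of $\varphi(s)/s$ proves the claim for $s>0$. Replace $f$ by $-f$ for $s<0$. □

Fix an even integer $t$ and a block of length $t^h$. For $0\le j\le h$, its *level-$j$ blocks* are its consecutive subblocks of length $t^j$. Let $X$ be any random assignment to the whole block. A *reproduction* of $X_T$ is a random string $Y_T\in\{0,1\}^T$ jointly distributed with $X_T$.

For $a\ge0$, define

$$R_j(a)=\min\Big\{\operatorname*{avg}_T\frac{\mathrm I(X_T;Y_T)}{|T|}\ :\ \operatorname*{avg}_T\mathbb E\rho_T(X_T,Y_T)\le a\Big\}.$$

The averages are over level-$j$ blocks, and the minimum is over one reproduction for each of them. It is attained by compactness. The function $R_j$ is nonincreasing, takes values in $[0,1]$, and vanishes for $a\ge1$.

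The next inequality is the core of the argument.

**Lemma 5.** *Let $\theta=\sqrt{\ln(2M)/t}$. For $j<h$ and $a,b\ge0$,*

$$R_{j+1}\Big(\frac{a+b}2+\theta\Big)+2R_{j+1}(a)\le2R_j(a)+3R_j(b).$$

*Proof.* Take optimal level-$j$ reproductions for $a$ and for $b$. Fix a level-$(j+1)$ block $T$, and write $X=(X_1,\dots,X_t)$ for its assignment, divided among its children. Let $Y_i$ and $Y_i'$ be the two reproductions of $X_i$. Generate all of them independently given $X$, each depending only on its own $X_i$. Put

$$\alpha=\sum_i\mathrm I(X_i;Y_i),\qquad\beta=\sum_i\mathrm I(X_i;Y_i'),\qquad\alpha^*=\mathrm I(X;Y).$$

Conditional independence gives $\mathrm I(X;Y')\le\beta$.

By (4), the concatenation $Y$ is a reproduction of $X$ whose expected distance is at most the average over the children. Therefore

$$\operatorname*{avg}_T\alpha^*/|T|\ge R_{j+1}(a). \tag{6}$$

We now build a second reproduction, which is cheap when $\alpha^*$ is close to $\alpha$. Let $\pi$ be an independent uniformly random permutation of the children. For $0\le l<t$, put

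$$\eta_l=\mathbb E_\pi\big[\mathrm H(Y_{\pi(l+1)}\mid Y',Y_{\pi(1)},\dots,Y_{\pi(l)})-\mathrm H(Y_{\pi(l+1)}\mid X)\big].$$

Conditioning reduces entropy, so $\alpha/t\ge\eta_0\ge\eta_1\ge\cdots$. The chain rule and conditional independence give

$$\sum_{l<t}\eta_l=\mathrm I(X;Y\mid Y')\ge\alpha^*-\beta .$$

Let $m=t/2$ and $A=\{\pi(1),\dots,\pi(m)\}$. Write $\operatorname{DTC}(Y_A\mid Y')$ for the average dual total correlation of the conditional law of $Y_A$ given $Y'$. Then

$$
\begin{aligned}
\mathbb E_A\operatorname{DTC}(Y_A\mid Y')&=\sum_{l<m}(\eta_l-\eta_{m-1})\le m(\eta_0-\eta_{m-1})\\
&\le\sum_{l=m}^{t-1}(\eta_0-\eta_l)\le\sum_{l<t}(\eta_0-\eta_l)\le\alpha-\alpha^*+\beta .
\end{aligned}\tag{7}
$$

For each value of $(A,Y')$, apply Lemma 4 to the conditional law of $Y_A$. Generate the resulting $Z$ independently of $X$ given $(A,Y',Y_A)$. Let $V$ be the string that uses $Y_i$ for $i\in A$ and $Y'_i$ for $i\notin A$. Let $\hat V$ be a fresh sample from the conditional law of $V$ given $(A,Y',Z)$.

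The set $A$ is independent of $(X,Y')$. Data processing and (7) give

$$\mathrm I(X;\hat V)\le\mathrm I(X;Y')+\mathrm I(Y_A;Z\mid A,Y')\le3\beta+2\alpha-2\alpha^*. \tag{8}$$

It remains to bound the distance from $X$ to $\hat V$. Each child belongs to $A$ with probability $1/2$. By (4), the average over $T$ of $\mathbb E\rho_T(X,V)$ is at most $(a+b)/2$.

Condition on $(A,Y',Z)$. For a test $f$, the quantity $f(V)/|T|$ is a function of $t/2$ coordinates, each of which can change it by at most $1/t$. Since $V$ and $\hat V$ are independent with the same law, Lemma 4 gives

$$\ln\mathbb E\exp\big(s(f(V)-f(\hat V))/|T|\big)\le s^2/(4t).$$

Taking the maximum over the tests and their negatives,

$$\mathbb E\rho_T(V,\hat V)\le\inf_{s>0}\Big\{\frac{\ln(2M)}s+\frac s{4t}\Big\}=\theta .$$

The reproductions $\hat V$ thus have average expected distance at most $(a+b)/2+\theta$. Divide (8) by $|T|$, average over $T$, and use (6). □

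**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $T$ have length $t^h$, where $t\ge h^2\ln(2M)$ is a positive even integer, and let $\varepsilon\in(0,1)$. If the members of $P\subseteq\{0,1\}^T$ have pairwise $\rho_T$-distance greater than $\varepsilon$, then $\log|P|=O(|T|/2^{c_0\varepsilon h})$.*

*Proof.* The claim is trivial for $h<300$, so assume $h\ge300$. Let $X$ be uniform on $P$, and put $q=\lfloor h/300\rfloor$. Then $\theta\le1/h\le1/(2q)$. Lemma 5 with $a=i/q$ and $b=(i+3)/q$ gives

$$R_{j+1}\Big(\frac{i+2}q\Big)+2R_{j+1}\Big(\frac iq\Big)\le2R_j\Big(\frac iq\Big)+3R_j\Big(\frac{i+3}q\Big).$$

Define $\Phi_j=\sum_{i\ge0}6^iR_j(i/q)$. Multiply the last inequality by $6^i$ and sum over $i\ge0$. Using $R_{j+1}\le1$, we obtain

$$\frac{\Phi_{j+1}-7}{36}+2\Phi_{j+1}\le2\Phi_j+\frac{\Phi_j}{72}.$$

Equivalently, $\Phi_{j+1}-14\le\frac{145}{146}(\Phi_j-14)$. Since $\Phi_0\le6^q$,

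$$\Phi_h\le14+e^{-h/146}\,6^{h/300}\le15 .$$

It follows that $R_h(\varepsilon/4)\le15\cdot6^{-\lfloor\varepsilon q/4\rfloor}$.

Let $Y$ attain $R_h(\varepsilon/4)$. With probability at least $1/2$ we have $\rho_T(X,Y)\le\varepsilon/2$, and then $X$ is the only member of $P$ that close to $Y$. Fano's inequality gives $\mathrm H(X\mid Y)\le\ln2+\frac12\ln|P|$. Hence

$$\ln|P|\le2\,\mathrm I(X;Y)+2\ln2\le30\,|T|\,6^{-\lfloor\varepsilon q/4\rfloor}+2\ln2 .$$

This has the stated form for a sufficiently small $c_0$. □

### 4.3 The Algorithm

If $n<4/\varepsilon^2$, take $\mathcal X=\{0,1\}^n$ and go to Step 3. In that case $\varepsilon D=O(1)$, so the bounds of Theorem 3 hold. Otherwise perform all three steps.

**Step 1.** Let $t$ be the least even integer that is at least $(\log n)^2\ln(2M)$. Let $h$ be the largest integer with $\ell=t^h\le\sqrt n$. Divide the variables into consecutive blocks of length $\ell$, followed by a possibly empty shorter block.

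**Step 2.** For each full block $T$, scan $\{0,1\}^T$. Keep a string if its $\rho_T$-distance from every string kept so far exceeds $\varepsilon/4$. For the shorter block, keep all strings. Let $\mathcal X$ consist of all concatenations of kept strings.

**Step 3.** For each $\hat x\in\mathcal X$ and each BDD, compute a heaviest path with at most $\varepsilon n$ disagreements with $\hat x$. Among those $\hat x$ for which all $K$ paths exist, return one of largest total weight, together with its paths.

*Proof of Theorem 3.* We have $\log t=O(\log\log N)$, so $h\ge c'D-1$ for an absolute $c'>0$. Lemma 6 gives

$$\log|\mathcal X|=O(n/2^{c_0\varepsilon h/4})+\sqrt n=O(n/2^{c\varepsilon D})$$

for a sufficiently small $c$. Selecting the kept strings takes time $2^{O(\sqrt n)}N^{O(1)}$. Each path in Step 3 is found in polynomial time by dynamic programming over pairs consisting of a node and a disagreement count. This proves the time bound.

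We now verify $(\ast)$. Given $x$, choose in each full block a kept string within distance $\varepsilon/4$ of $x$. In the shorter block, choose $x$ itself. Let $\hat x$ be the concatenation.

Consider a path $p$ with $\operatorname{dis}(p,x)=0$, and record its nodes at the block boundaries. For $\lambda\in\mathcal L$, join consecutive recorded nodes by segments that minimize $\operatorname{dis}(\cdot,\hat x)-\lambda w(\cdot)$. Call the resulting path $p_\lambda$. Summing the corresponding tests over the blocks gives

$$\operatorname{dis}(p_\lambda,\hat x)+\lambda\big(w(p)-w(p_\lambda)\big)\le\varepsilon n/4\qquad(\lambda\in\mathcal L). \tag{9}$$

The smallest multiplier is at most $1/(2nU)$, so its path has at most $\varepsilon n/4+1\le\varepsilon n$ disagreements. If that path has weight at least $w(p)$, we are done.

The largest multiplier is at least $n$. By (9) and integrality of the weights, its path has weight at least $w(p)$. In the remaining case there are therefore multipliers $\lambda$ and $2\lambda$ with

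$$w(p_\lambda)<w(p)\le w(p_{2\lambda}).$$

Starting from $p_\lambda$, replace its segments one at a time by those of $p_{2\lambda}$. Stop as soon as the weight reaches $w(p)$, and call the result $\hat p$.

Each new segment is optimal for the multiplier $2\lambda$. A replacement that changes the weight by $\delta$ therefore changes the number of disagreements by at most $2\lambda\delta$. Just before the last replacement, the total change in weight is less than $w(p)-w(p_\lambda)$. By (9), the number of disagreements at that moment is at most

$$\operatorname{dis}(p_\lambda,\hat x)+2\lambda\big(w(p)-w(p_\lambda)\big)\le\varepsilon n/2 .$$

The last replacement adds at most $\ell\le\sqrt n\le\varepsilon n/2$. This proves $(\ast)$.

Finally, apply $(\ast)$ to an optimal solution of the CPP. It shows that Step 3 returns $\varepsilon$-consistent paths whose weight is at least the optimal value. □

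Together with Section 3, this locates the exponent throughout the admissible range. For the size of the candidate set, no complexity assumption is needed.

**Corollary 1.** *Fix $0<\varepsilon<1/4$ and an admissible $\Lambda$, and consider OA instances with $\log N\le\Lambda(n)$. There are constants $c,C>0$, depending only on $\varepsilon$, such that:*

*(a) The $\varepsilon$-CPP can be solved in time $2^{O(n/2^{cD_\Lambda})}N^{O(1)}$. Under ETH it cannot be solved in time $2^{n/2^{CD_\Lambda}}N^{O(1)}$.*

*(b) Every instance has a set $\mathcal X$ satisfying $(\ast)$ with $\log|\mathcal X|=O(n/2^{cD_\Lambda})$. Unconditionally, for all large $n$, some instance requires $\log|\mathcal X|\ge n/2^{CD_\Lambda}$.*

*Proof.* Since $D\ge D_\Lambda$, the upper bounds follow from Theorem 3. The lower bound in (a) is Theorem 1.

For the lower bound in (b), use the code $E$ from the proof of Theorem 1. For each message bit and each of its two values, include a BDD that accepts when the corresponding checker outputs that value in that bit. This instance has $\log N\le\Lambda(n)$.

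Suppose $a\ne a'$ and one $\hat x$ serves both $E(a)$ and $E(a')$ in $(\ast)$. Then $\hat x$ is within distance $\varepsilon n$ of two words on which some checker has different outputs. This contradicts the separation. Hence $\log|\mathcal X|\ge v(n)$, and (3) finishes the proof. □

## 5 Conclusion and Future Work

A common variable order remains useful when the number of BDDs is unbounded. If each path may disagree on a fixed fraction of the variables, the optimal weight can be reached in time $2^{o(n)}$ for all OA collections with $\log N=n^{o(1)}$. Under ETH and for $\varepsilon<1/4$, the form of the exponent is optimal for every admissible size bound.

We have not determined the complexity for inputs of polynomial size. There the exponent lies between $n^{\Omega(1/\log\log n)}$, under ETH, and $n^{1-\Omega(1/\log\log n)}$. By Corollary 1(b), a substantially smaller candidate set would have to exploit a property that separates polynomial from quasipolynomial size. Our lower bounds also leave open tolerances between $1/4$ and $1/2$.

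The results are asymptotic, and the constants in Section 4 are far from practical. The selection of representatives in Step 2 is simple, however. It would be useful to learn how many representatives it keeps on decompositions that arise in applications.
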